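# Branching in the pricing problem: limits of the generic scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** Vanderbeck's generic branching scheme for problems with $R$ identical subsystems keeps the pricing oracle because each node amounts to fixing variables in the $R$ copies of the subproblem. In return, a node may have many successors, and their solution sets overlap. For binary subproblems, we prove three limits on schemes whose nodes have this form. (i) At the root, cutting off a fractional solution by a disjunction that is valid regardless of the subproblem constraints takes exactly $s+1$ successors, where $s$ is the length of a shortest component bound sequence of fractional value. Vanderbeck's disjunction attains this number. (ii) Overlap can be removed, but not cheaply. On an instance where the generic scheme admits a tree with $2R-1$ leaves, any such tree that proves the same LP bound, and holds each optimal solution in at least one and at most $c$ leaves, has $2^{\Omega(\sqrt{R/(c\log R)})}$ leaves. (iii) On certain bin packing instances with three bins, $n$ items and exponentially large weights, Ryan–Foster branching needs $O(n)$ nodes, while any such scheme whose leaves cover all partitions of the items needs $2^{\Omega(n)}$. For a variant of that subproblem, the same bound holds for the number of calls made by any deterministic algorithm that sees the subproblem only through the oracle.

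**Keywords** Integer programming · Dantzig–Wolfe reformulation · Branch-and-price · Lower bounds

**Mathematics Subject Classification** 90C10 · 90C57 · 90C60

## 1 Introduction

When a Dantzig–Wolfe reformulation has identical subsystems, a branching rule should cut off the fractional solution of the aggregated master while leaving the pricing oracle usable. Branching on indexed original variables, as in Villeneuve et al. [17], keeps the oracle, but the same master solution may reappear with permuted indices. The rule of Ryan and Foster [13] for set partitioning and its generalization by Vanderbeck [15] cut off the solution with two disjoint successors, but they may alter the pricing problem.

The generic scheme of Vanderbeck [16] meets both requirements. It imposes lower bounds on nested classes of columns, so that a node is equivalent to $R$ copies of the subproblem, each with some variables fixed. We call this a *box node*. Two drawbacks are pointed out in [16]: with $n$ subproblem variables a node can have up to $n+1$ successors, and an integer solution can belong to several of them. For set partitioning, the scheme is compared with that of Ryan and Foster in terms of depth and of dual bounds at equivalent nodes. This leaves open whether the drawbacks are accidents of the design, and whether keeping the oracle has a cost in tree size.

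The scheme has since been studied computationally by Schmickerath [14], and Ref. [4] gives a general account of branch-and-price. Lower bounds on branch-and-bound trees go back to Jeroslow [10] and now extend to general disjunctions [5,8]. Upper bounds on branch-and-price trees are known for random two-stage programs [6]. To our knowledge, these works do not determine how many successors box nodes require, nor what their overlap is worth.

This paper treats these questions for arbitrary box nodes, nested or not. At the root, the disjunction of [16] applied to a shortest sequence has the fewest successors among generic disjunctions. Overlap turns out to be an asset: on one family of instances, every disjoint tree of box nodes is exponentially larger, in a power of $R$, than a tree of the generic scheme. Finally, keeping the oracle can be exponentially more expensive than Ryan–Foster branching.

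The proofs adapt ideas from other areas. The count of successors uses the matching argument behind Tarsi's lemma on minimal unsatisfiable formulas [1]. The overlap bound combines a random restriction, as in [2], the halving argument of Yannakakis [18] for partitions into rectangles, and a symmetry argument of the kind used in [7]. Covers with bounded overlap were studied in communication complexity in [11]. Our bin packing instances encode equations in the digits of the weights, as is done in [3]. The oracle bound hides a single solution, in the manner of [9].

Section 2 sets the notation and Sect. 3 outlines the results. Section 4 deals with the number of successors. Section 5 gives a scheme without overlap, and Sect. 6 shows what any such scheme must pay. Section 7 treats set partitioning, and Sect. 8 extends its bound to oracle algorithms.

## 2 The master program and its nodes

There are $R$ identical subsystems with solution set $X\subseteq\{0,1\}^n$, whose elements are the *columns*. A *solution* is a vector $\nu\in\mathbb R_+^X$ with $\sum_g\nu_g=R$. An integer solution is thus a multiset of $R$ columns. The master program adds linking constraints that are linear in the aggregate vector $\sum_g\nu_g\,g$. In two of our instances it also has one continuous variable $\tau$.

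A *box* is a subset of the cube $\{0,1\}^n$ obtained by fixing some coordinates. A *component bound sequence*, such as $S=\langle x_1,\bar x_2\rangle$, lists fixings in order (here $x_1=1$, $x_2=0$) and so defines a box. Its *value* $\nu(S)$ is the sum of $\nu_g$ over the columns in that box. The *oracle* minimizes a linear function over the intersection of $X$ with a box, or reports that this intersection is empty.

**Definition 1** A *box node* is a list of boxes $Y^1,\dots,Y^R$. Its *relaxation* is the convex set of all sums $\lambda^1+\dots+\lambda^R$, where $\lambda^r$ is a probability vector on $X\cap Y^r$. An integer solution *belongs* to the node if its $R$ columns can be assigned one-to-one to boxes that contain them. The *bound* of the node is the value of the master LP over the relaxation, with no rounding.

By the integrality of bipartite matching, an integer solution belongs to a box node exactly when it lies in the relaxation. Some of our results hold for a wider class of nodes.

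**Definition 2** A *pooled node* consists of boxes $Y^1,\dots,Y^K$ and any set of admissible multiplicity vectors $L\in\mathbb R_+^K$ with sum $R$. Its relaxation consists of the sums $\sum_kL_k\lambda^k$, with $L$ admissible and $\lambda^k$ a probability vector on $X\cap Y^k$ whenever $L_k>0$. An integer solution belongs to the node if its columns can be assigned to boxes that contain them, with an admissible vector of counts.

Box nodes are pooled nodes with $K=R$. Nodes defined by lower and upper bounds on nested classes are also pooled nodes, whose boxes are the parts into which the sequences divide the cube.

We now recall the branching of [16]. Let $\tilde\nu$ be a fractional solution. Let $S$ be a sequence of fractional value whose proper prefixes $S^0=\langle\rangle,S^1,\dots,S^{|S|-1}$ have integer values $L^p=\tilde\nu(S^p)$. Put $S^{|S|}=S$ and $L^{|S|}=\lceil\tilde\nu(S)\rceil$. Each successor receives one of the constraints

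$$
\nu(S^{p-1})-\nu(S^p)\ge L^{p-1}-L^p+1\quad(p=1,\dots,|S|),\qquad \nu(S)\ge L^{|S|}. \tag{1}
$$

Each has the form $\nu(Y)\ge L$ for a box $Y$. At the root, this is the box node with $L$ copies of $Y$ and $R-L$ copies of the cube. Below the root the classes are kept nested, so all nodes remain box nodes [16, Proposition 9]. When a prefix of $S$ carries an active branching constraint, the successors associated with the positions of that prefix are omitted [16, Proposition 3 and Example 9]. By the *generic scheme* we mean this nested branching, without the preliminary branching on aggregate variables that [16] also recommends.

## 3 Overview of the results

The first limit comes from a competition for variables. An integer solution escapes a box node if all its columns violate one fixing made by that node. With few successors, each one can either be escaped in this way or depends only on a small common set of variables. On a small set of variables, the fractional solution cannot be told apart from an integer one. This yields the exact number of successors (Proposition 1).

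The second limit comes from the fact that box nodes express lower bounds on class values easily and upper bounds poorly. Overlap can be avoided by determining class values exactly, with $O(\log R)$ successors per node (Proposition 3). However, a solution may be prunable for many reasons, and a disjoint tree has to select one of them. We give a pigeonhole instance on which this selection is expensive (Propositions 4 and 5). There, any tree of box nodes of polynomial size places some optimal solution in $\Omega(R/\log^3R)$ leaves.

The third limit comes from the ability of Ryan–Foster branching to put two items together without saying in which bin. To record the same information, boxes must locate the items, and these choices multiply (Propositions 6–8).

## 4 The number of successors at the root node

**Definition 3** A *separation* of a fractional solution $\tilde\nu$ is a family of nodes such that every integer solution belongs to one of them and no relaxation contains $\tilde\nu$. It is *generic* if it remains a separation when $X$ is replaced by the cube. We write $s(\tilde\nu)$ for the least length of a sequence of fractional value.

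*Example 1* Let $n=R=2$, let $X$ be the cube, and let $\tilde\nu_g=\frac12$ for all four columns. Then $s(\tilde\nu)=2$ and (1) has three successors. Two would not do. There are ten integer solutions, and a box node holding more than four of them consists of the cube and a box with at least two points. The relaxation of such a node contains $\tilde\nu$. □

For the general case we use Rado's theorem [12]: subsets $V_j$ of a matroid have an independent system of distinct representatives if, for every $t$, the union of any $t$ of them has rank at least $t$.

**Proposition 1** *Let $\tilde\nu$ be a fractional solution and $s=s(\tilde\nu)$.*

(i) *Applied to a shortest sequence, (1) is a generic separation with $s+1$ box nodes.*

(ii) *Every generic separation by box nodes has at least $s+1$ nodes. If $X$ is a linear subspace of $\mathbb F_2^n$, this also holds for separations that are not generic.*

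*Proof* (i) The proper prefixes of a shortest sequence have integer values, and $\tilde\nu$ violates every constraint in (1). If an integer solution on the cube violates the first $|S|$ constraints, summing the reverse inequalities gives $R-\nu(S)\le R-L^{|S|}$. This is the last constraint.

(ii) The cube is a linear subspace, so it suffices to treat that case. Suppose a separation has $a\le s$ nodes. Let $V_j$ be the set of coordinates fixed by some box of node $j$, and let $V(D)=\bigcup_{j\in D}V_j$. Regard coordinates as linear forms on $X$, with rank function $\operatorname{rk}$.

Choose a set $D$ of nodes maximizing $|D|-\operatorname{rk}V(D)$, taking $D=\emptyset$ if the maximum is zero. Let $I$ be a basis of $V(D)$. Then $|I|\le a-1<s$. For every set $E$ of nodes outside $D$, maximality gives

$$\operatorname{rk}V(D\cup E)-\operatorname{rk}V(D)\ge|E|.$$

Apply Rado's theorem after contracting $V(D)$. It gives distinct coordinates $i_j\in V_j$, for $j\notin D$, that are independent together with $I$. For each $j\notin D$, select a box of node $j$ that fixes $i_j$.

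Independent coordinates take every combination of values on $X$. For each column $g$ we can therefore choose a column $\varphi(g)$, depending only on the restriction of $g$ to $I$, that agrees with $g$ on $I$ and violates each selected fixing. Define

$$\nu_f=\sum_{g:\ \varphi(g)=f}\tilde\nu_g .$$

Each nonzero $\nu_f$ is the value under $\tilde\nu$ of a sequence of length $|I|<s$. Hence $\nu$ is an integer solution. It belongs to no node outside $D$, since the selected box of such a node contains none of its columns.

So $\nu$ belongs to a node $j\in D$, with columns $f^r\in Y^r$ for $r=1,\dots,R$. On $X$, membership in $Y^r$ depends only on the coordinates in $I$, so $\varphi^{-1}(f^r)\subseteq Y^r$. Let $\lambda^r$ be the restriction of $\tilde\nu$ to $\varphi^{-1}(f^r)$, divided by $\nu_{f^r}$. These probability vectors sum to $\tilde\nu$. Thus $\tilde\nu$ lies in the relaxation of node $j$, a contradiction. □

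Upper bounds on class values allow two successors, but they do not reduce the total number of new pricing subproblems.

**Observation 1** *Under either assumption of Proposition 1(ii), a separation by pooled nodes uses at least $s+1$ distinct boxes other than the cube.*

Indeed, repeat the proof with $j$ ranging over these boxes. Boxes outside $D$ contain no column of $\nu$. An assignment of $\nu$ therefore uses only the cube and boxes in $D$, and the last step represents $\tilde\nu$ with the same multiplicities.

**Proposition 2** *For every $R\ge2$ there is an instance with $n<2R$ in which all integer solutions are feasible, the master LP has a unique optimal solution with an integer aggregate vector, and every separation of this solution by box nodes has at least $\lfloor\log_2R\rfloor+2$ nodes.*

*Proof* Let $k=\lfloor\log_2R\rfloor+1$. Index the coordinates by the nonzero vectors $i\in\mathbb F_2^k$, and let $X$ consist of the $2^k$ vectors $(i\cdot y)_i$ with $y\in\mathbb F_2^k$. The master minimizes $\tau$ subject to $|\sum_gg_i\nu_g-2^{k-2}|\le\tau$ for all $i$.

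Give every column weight $\frac12$, and give the zero column a further weight $R-2^{k-1}$. This solution has $\tau=0$. It is the only one, because the columns, written with signs and bordered by ones, form a nonsingular Hadamard matrix. A sequence of length less than $k$ meets $X$ in the empty set or in an affine subspace of positive dimension. Its value is then an integer, so $s\ge k$ and Proposition 1 applies. □

## 5 A scheme with disjoint successors

We now show that Proposition 2 can be matched within a factor of two at every node, and without overlap.

A node is described by a partition of the cube into boxes called *cells*. Each cell $C$ has a prescribed integer value $\nu(C)=L_C$. It may also have one *pending* variable $x_i$, with integer bounds $l\le\nu(C,x_i)\le l'$, where $0\le l<l'\le L_C$. Whenever an interval shrinks to a point, the cell is replaced by its two halves, with no pending variable. The root has a single cell.

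Such a node is a box node. A cell without a pending variable contributes $L_C$ copies of $C$. A cell with one contributes $l$ copies of $(C,x_i)$, $L_C-l'$ copies of $(C,\bar x_i)$, and $l'-l$ copies of $C$.

For a fractional solution $\tilde\nu$ in the relaxation, let $f(C)=\sum_{g\in C}(\tilde\nu_g-\lfloor\tilde\nu_g\rfloor)$. For a cell this is an integer no larger than $R$. The procedure of Table 1 uses the halving of $f$ from [15].

**Table 1** Branching with disjoint successors

> 1. Take a working copy of the node and a cell $C$ with $f(C)>0$.
> 2. If $C$ has no pending variable, give it one, with interval $[0,L_C]$. Choose $x_i$ with $\tilde\nu(C,x_i)$ fractional if possible. Otherwise choose $x_i$ on which two fractional columns of $C$ differ.
> 3. Let $x_i$ be the pending variable, $[l,l']$ its interval, and $v=\tilde\nu(C,x_i)$. Output the copies of the working node with intervals $[l,\lceil v\rceil-1]$ and $[\lfloor v\rfloor+1,l']$, skipping empty intervals.
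> 4. If $v$ is fractional, stop. Otherwise set the interval to $[v,v]$ in the working node, let $C$ be a half with the smallest positive $f$, and go to Step 2.

**Proposition 3** *Table 1 creates at most $2\lfloor\log_2R\rfloor+4$ box nodes. They exclude $\tilde\nu$ and partition the integer solutions of their parent. The resulting tree has depth at most $nR$ and at most $\binom{2^n+R-1}{R}$ leaves.*

*Proof* In each round other than the first and the last, both halves have integer value and contain a fractional column. So $f(C)$ is at least halved and remains a positive integer. There are thus at most $\lfloor\log_2R\rfloor+2$ rounds, each with at most two outputs. Each round partitions the integers of an interval, and no output interval contains $v$.

A successor arises from its parent by fixing further coordinates in some of the $R$ boxes, which can happen at most $nR$ times along a path. When $X$ is replaced by the cube, the leaves are nonempty and disjoint sets of multisets. This bounds their number. □

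In these worst-case measures the procedure is at least as good as the generic scheme, up to a factor of two in the number of successors. The next section shows that it can nevertheless be far worse, as can every other way of removing the overlap from box nodes.

## 6 The cost of removing the overlap

Consider $R\ge2$ identical jobs. Each job takes a *type* $b\in\{1,\dots,R\}$ and at most one *slot* $h\in\{1,\dots,R-1\}$. The subproblem has $R^2+R-1$ binary variables:

$$X=\Big\{(x,y,z):\ \sum_by_b=1,\quad\sum_hz_{hb}\le y_b\ \ \forall b,\quad x_h=\sum_bz_{hb}\ \ \forall h\Big\}.$$

Write $g(h,b)$ for the column of type $b$ in slot $h$, and $g(0,b)$ for the column of type $b$ with no slot. Their weights are $\nu_{hb}$ and $\nu_{0b}$. The master is

$$\min\Big\{\tau:\ \sum_b\nu_{hb}\le1+\tau\ \ \forall h\ge1,\qquad\nu_{0b}\le\tau\ \ \forall b\Big\}. \tag{2}$$

The left-hand sides are the aggregate values of $x_h$ and of $y_b-\sum_hz_{hb}$. We call the former the *load* of slot $h$.

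A partial matching $\mu$ between slots and types defines an integer solution $\nu^\mu$. It uses $g(h,b)$ for $(h,b)\in\mu$, and $g(0,b)$ for each unmatched type $b$. Its value is $1$. An integer solution with $\tau<1$ could have only $R-1$ columns, so every $\nu^\mu$ is optimal.

**Proposition 4** *For suitable branching priorities and optimal LP solutions, the generic scheme builds a tree for (2) with $2R-1$ leaves, each of bound at least $1$.*

*Proof* Let $C_j=\langle\bar x_1,\dots,\bar x_j\rangle$, and let $N_j$ be the node with constraints $\nu(C_i)\ge R-i$ for $i\le j$. The root is $N_0$. At $N_j$ we have $R-j\le(R-1-j)(1+\tau)+R\tau$, that is, $\tau\ge1/(2R-1-j)$. Equality is attained by setting $\nu_{h1}=1$ for $1\le h\le j$, $\nu_{h1}=1+\tau$ for $h>j$, and $\nu_{0b}=\tau$ for all $b$.

All branching constraints are active at this solution. For $j\le R-2$, branch on $\langle C_j,x_{j+1}\rangle$, whose value is $1+\tau$. One successor has $\nu(C_j,x_{j+1})\ge2$, and hence bound at least $1$. The other is $N_{j+1}$. This produces $R-1$ leaves.

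Next let $D_b=\langle C_{R-1},\bar y_1,\dots,\bar y_{b-1}\rangle$, and consider $N_{R-1}$ with the constraint $\nu(D_b)\ge1$, which it already has for $b=1$. An optimal solution has $\nu_{h1}=1$ for every slot and $\nu_{0b'}=1/(R-b+1)$ for $b'\ge b$. For $b<R$, branching on $\langle D_b,y_b\rangle$ gives the successors $\nu_{0b}\ge1$ and $\nu(D_{b+1})\ge1$. The last of these constraints, $\nu(D_R)\ge1$, reads $\nu_{0R}\ge1$. This produces $R$ more leaves of bound at least $1$. □

The solution given by the empty matching belongs to all of the last $R$ leaves. Up to logarithmic factors, a tree of polynomial size cannot have less overlap. The next statement concerns leaves only, so it does not depend on the branching rule or on the number of successors.

**Proposition 5** *Consider $T$ box nodes for (2), each of bound greater than $1-1/R$. Suppose that every optimal solution belongs to at least one and at most $c$ of them, where $c$ is a positive integer. Then*

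$$c\,(\log_2 2T)^2\ \ge\ \frac{R}{34\ln 2R}.$$

We first describe what one node can contain. For a node $\ell$, let $\mathcal M_\ell$ be the set of matchings $\mu$ such that $\nu^\mu$ belongs to $\ell$. Let $F_\ell$ be the set of slots $h$ for which some box of $\ell$ fixes $x_h$, or one of the $z_{hb}$, to one.

**Lemma 1** *Let $\ell$ be a box node of bound greater than $1-1/R$.*

(i) *Some type $b_\ell$ is unmatched in every member of $\mathcal M_\ell$.*

(ii) *Every member of $\mathcal M_\ell$ uses all slots of $F_\ell$, and remains in $\mathcal M_\ell$ after the deletion of an edge whose slot is outside $F_\ell$.*

*Proof* (i) Otherwise choose, for each type, a member that matches it. The average of the $R$ corresponding solutions lies in the relaxation. Its loads are at most $1$, and it has $\nu_{0b}\le1-1/R$ for all $b$. This contradicts the assumed bound.

(ii) A box that puts $h$ in $F_\ell$ must receive a column using slot $h$. If $h\notin F_\ell$, a box containing $g(h,b)$ fixes neither $x_h$ nor $z_{hb}$, so it also contains $g(0,b)$. □

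*Proof of Proposition 5* Let $k=\lfloor\log_2T\rfloor$ and $d=\lfloor(R-1)/2\rfloor$.

*Step 1: restricting the slots.* A uniformly random set of $d$ slots contains a given set $F$ with probability at most $2^{-|F|}$. Since $T2^{-k-1}<1$, there is a set $U$ of $d$ slots such that $F_\ell\subseteq U$ implies $|F_\ell|\le k$. From now on, all matchings use only slots of $U$.

*Step 2: live terms.* A *term* is a pair $(\ell,\alpha)$ such that $F_\ell\subseteq U$ and $\alpha\in\mathcal M_\ell$ uses exactly the slots of $F_\ell$. There are at most $TR^k$ terms. For a matching $\rho$, let

$$A(\rho)=\{\text{terms }(\ell,\alpha):\ \rho\cup\alpha\in\mathcal M_\ell\}.$$

This set is never empty. Indeed, $\rho$ lies in some $\mathcal M_\ell$, and by Lemma 1(ii) its restriction to $F_\ell$ gives a term of $A(\rho)$.

Moreover, $\rho\subseteq\rho'$ implies $A(\rho')\subseteq A(\rho)$. Indeed, if $\rho'\cup\alpha\in\mathcal M_\ell$, then its edges outside $\alpha$ have their slots outside $F_\ell$ and can be deleted.

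*Step 3: eliminating terms.* We claim that any matching $\rho$ with $|\rho|\le d-k-1$ has an extension $\rho'$ with $|A(\rho')|<|A(\rho)|$ and

$$|\rho'|-|\rho|\ \le\ 16c(k+1)\ln\frac{|A(\rho)|}{|A(\rho')|}. \tag{3}$$

Say that $(\ell,\alpha)$ and $(\ell',\alpha')$ *clash* if $\ell=\ell'$ or if $\alpha\cup\alpha'$ is not a matching.

Suppose first that some $(\ell,\alpha)\in A(\rho)$ clashes with at least a fraction $1/(16c)$ of $A(\rho)$. The matching $\rho\cup\alpha$ leaves $b_\ell$ unmatched and leaves a slot of $U$ free. Join these two to obtain $\rho'$. No term that clashes with $(\ell,\alpha)$ lies in $A(\rho')$. At most $k+1$ edges were added and the logarithm in (3) is at least $1/(16c)$, so the claim holds.

Suppose now that there is no such term. Draw $4c$ terms $(\ell_j,\alpha_j)$ independently and uniformly from $A(\rho)$. Call a draw *isolated* if it clashes with no other draw. Let $\mu$ be the union of $\rho$ and the $\alpha_j$ of the isolated draws. It is a matching, because the union of any two of these sets is one.

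Let $E_j$ be the event that draw $j$ is isolated and $\mu\in\mathcal M_{\ell_j}$. Isolated draws have distinct nodes, so at most $c$ of these events occur together. By symmetry, $\Pr(E_{4c})\le\frac14$. Also, the last draw fails to be isolated with probability at most $(4c-1)/(16c)<\frac14$.

Build $\rho'$ in the same way as $\mu$, but ignoring the last draw altogether. If the last draw is isolated, then $\mu=\rho'\cup\alpha_{4c}$, so that draw lies in $A(\rho')$ only if $E_{4c}$ occurs. Hence the last draw lies in $A(\rho')$ with probability at most $\frac12$. As it is independent of $\rho'$, some outcome has $|A(\rho')|\le\frac12|A(\rho)|$. At most $4ck$ edges were added, so (3) holds again.

*Step 4: iteration.* Start from the empty matching and apply Step 3 as long as $|\rho|\le d-k-1$. The process stops, since $|A(\rho)|$ is a decreasing positive integer. Summing (3), the final matching satisfies

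$$d-k\ \le\ |\rho|\ \le\ 16c(k+1)\ln(TR^k)\ \le\ 16c(k+1)^2\ln 2R.$$

Therefore $R/2\le d+1\le17c(k+1)^2\ln2R$. It remains to note that $k+1\le\log_22T$. □

In particular, a disjoint tree of box nodes for (2) has $2^{\Omega(\sqrt{R/\log R})}$ leaves. The restriction to box nodes is needed here. Replacing each branching in Proposition 4 by the two-sided disjunction of [15] gives a disjoint tree of the same size, whose nodes carry upper bounds in the master.

## 7 The set partitioning case

Now let $R=3$ and $X=\{x\in\{0,1\}^n:wx\le W\}$. The master requires each item to be covered exactly once. We build an infeasible instance from copies of one gadget.

The gadget has 45 items $(r,\{i,j\})$, where $r\in\{1,2,3\}$ and $\{i,j\}$ is a two-element subset of $\{1,\dots,6\}$. Let $P_r$ be the set of items with first entry $r$, and let $Q_i$ be the set of items whose pair contains $i$. We identify these nine *patterns* with their characteristic vectors. Each has 15 items, and

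$$P_1+P_2+P_3=\mathbf 1=\tfrac12(Q_1+\dots+Q_6). \tag{4}$$

**Lemma 2** *The nine patterns are the only binary vectors with 15 ones in their linear span.*

*Proof* Such a vector has entries $\alpha_r+\beta_i+\beta_j$. Call the entries with a given $r$ a layer. If two of the $\alpha_r$ differ, one of the two layers consists of ones. Then $\beta_i+\beta_j$ is constant, every layer is constant, and the vector is some $P_r$.

Otherwise all layers describe the same graph, with six vertices, five edges and edge indicator $\gamma_i+\gamma_j$, where $\gamma_i=\beta_i+\alpha_1/2$. Vertex $i$ has degree $4\gamma_i+\sum_j\gamma_j$. Each $\gamma_i-\gamma_j$ is a difference of two entries and so lies in $\{-1,0,1\}$. Hence all degrees equal $\delta$ or $\delta+4$, where $\delta$ is the minimum degree. If $t$ vertices have the larger degree, then $6\delta+4t=10$, so $\delta=t=1$. The graph is a star and the vector is some $Q_i$. □

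Take $q\ge1$ gadgets and three *markers* $m_1,m_2,m_3$, so that $n=45q+3$. In each gadget, name the items

$$u=(1,\{1,2\}),\qquad u'=(1,\{1,3\}),\qquad v=(1,\{3,4\}).$$

Call a set of items *exact* if it meets each gadget in a pattern, contains exactly one marker, and satisfies

$$\sum_{\text{gadgets}}(x_u-x_v)-x_{m_1}+x_{m_2}=0. \tag{5}$$

By Lemma 2, the exact sets are the binary solutions of an integer system $A_ex=a_e$, $e=0,\dots,E$. For each gadget, it contains homogeneous equations for the span and the requirement of 15 items. It also contains the marker equation. We put (5) in position $0$, and the implied equation $\sum_ix_i=n/3$ in position $E$. By (4), $A_e\mathbf 1=3a_e$ for all $e$.

Let $B=1+\max_e(\|A_e\|_1+|a_e|)$, and set

$$w=\sum_eB^eA_e,\qquad W=\sum_eB^ea_e.$$

The last equation makes all weights positive, and they have $O(n\log n)$ bits. For binary $x$ we have $|A_ex-a_e|<B$, so $wx=W$ if and only if $x$ is exact. Since the total weight is $3W$, a feasible solution of the master LP uses only exact columns.

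**Proposition 6** *On this instance, Ryan–Foster branching on the pairs $u,u'$ proves infeasibility with at most $2q+1$ nodes, whichever LP solutions are returned. Pricing at each node reduces to at most two ordinary knapsack problems.*

*Proof* Consider a feasible LP solution and a gadget. Let $p_r$ and $t_i$ be the total weights of the columns that meet the gadget in $P_r$ and in $Q_i$. The item constraints give $p_r+t_i+t_j=1$ for all $r$ and all $i\ne j$. So the $t_i$ share a value $t\le\frac12$, and $p_r=1-2t$. The items $u,u'$ occur together exactly in $P_1$ and $Q_1$, with total weight $1-t\ge\frac12$.

By (5), a column containing $m_1$ contains $u$ but not $v$ in some gadget, where it must use a $Q$ pattern. In that gadget $t>0$, so the pair $u,u'$ has fractional weight. Branch on it. The successor that separates the two items is infeasible. The successor that joins them excludes $Q_2$ and so forces $t=0$ in that gadget. After at most $q$ such branchings, no feasible node is left.

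Joined items are merged in the knapsack problem. A node has at most one separated pair, which is handled by deleting each of its items in turn. □

For $\sigma\in\mathbb Z_3^q$, define a *near-packing* as follows. Bin $r$ receives $m_r$ and, in gadget $\gamma$, the pattern $P_{r+\sigma_\gamma}$, with indices modulo 3. This is a partition of the items into bins of weights $W-1$, $W+1$ and $W$. We say that a node *covers* it if it belongs to the node when $X$ is replaced by the cube.

If the disjunctions and the preprocessing of a scheme lose no partition of the items into three sets, its leaves cover all near-packings. Here, nodes discarded as infeasible count as leaves. This applies to the scheme of [16], whose disjunctions are generic and whose preprocessing relies on the linking constraints.

**Proposition 7** *Suppose that $T$ pooled nodes, each with at most $K$ boxes and an infeasible master LP, cover all near-packings. Then $T\ge(3/2)^q/K^3$.*

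*Proof* Fix a node and an ordered triple $(Y^1,Y^2,Y^3)$ of its boxes, repetitions allowed, whose counts are admissible. Let $\Sigma$ be the set of $\sigma$ for which bin $r$ lies in $Y^r$ for $r=1,2,3$. There are $3^q$ near-packings and at most $TK^3$ triples, so it suffices to show that $|\Sigma|\le2^q$.

Otherwise, some coordinate $\sigma_\gamma$ takes all three values on $\Sigma$. Each $Y^r$ then contains points that meet gadget $\gamma$ in $P_1$, in $P_2$ and in $P_3$. So $Y^r$ fixes no item of this gadget.

Take any $\sigma\in\Sigma$. From bin $r$, form two sets by replacing its pattern in gadget $\gamma$ with $Q_{2r-1}$ and with $Q_{2r}$. Both sets lie in $Y^r$. On these two patterns, $x_u-x_v$ equals $1$, $-1$ and $0$ for $r=1,2,3$ respectively, while it is $0$ on every $P$ pattern. Thus all six sets satisfy (5) and are exact columns. Give each of them weight $\frac12$. By (4), every item is covered once. This is a feasible LP solution in the relaxation of the node, a contradiction. □

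For box nodes $K=3$, so Propositions 3 and 7 show that the smallest tree covering all partitions has $2^{\Theta(n)}$ leaves. The lower bound applies to the schemes of [16] and [17]. It also applies to two-sided nested bounds with polynomially many classes per node, and to the facility location reformulation of [16, Sect. 12], for which $K=n$.

There is no conflict with Observation 11 of [16], which compares dual bounds at equivalent nodes. On this instance, reproducing the effect of the Ryan–Foster nodes takes exponentially many box nodes.

## 8 Extension to oracle algorithms

One might hope to escape Proposition 7 through cuts, dualized branching constraints or some other use of the oracle. For general subproblems, none of these helps.

Keep the items and the master of Sect. 7. Let $X_0$ consist of the sets that contain exactly one marker, meet each gadget in a pattern, and use at least one $Q$ pattern if their marker is $m_1$. The branching argument of Proposition 6 uses only these properties. So Ryan–Foster branching proves infeasibility for $X_0$ with at most $2q+1$ nodes, and its pricing problems can be solved in polynomial time, gadget by gadget.

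Let $z_\sigma$ be the first bin of the near-packing $\sigma$, and let $X_\sigma=X_0\cup\{z_\sigma\}$. The other two bins lie in $X_0$, so the problem with subproblem $X_\sigma$ is feasible.

**Proposition 8** *Consider a deterministic algorithm that accesses the subproblem only through the oracle. Suppose it decides feasibility correctly for $X_0$ and for every $X_\sigma$, however the oracle breaks ties. Then it makes at least $(3/2)^q$ calls on $X_0$.*

*Proof* Say that a call with box $Y$ *exposes* $\sigma$ if $z_\sigma$ lies in $Y$ and is strictly cheaper than every point of $X_0\cap Y$. If it does not, the answer given for $X_0$ is also valid for $X_\sigma$. Hence the run on $X_0$ must expose all $3^q$ vectors.

Suppose that one call exposes more than $2^q$ of them. They take all three values in some gadget, so $Y$ fixes no item of that gadget. By (4), its $P$ patterns and its $Q$ patterns have the same average cost. Take an exposed $z_\sigma$ that uses a most expensive $P$ pattern there, and replace this pattern by a cheapest $Q$ pattern. The result lies in $X_0\cap Y$ and costs no more than $z_\sigma$, a contradiction. □

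## Conclusion

We have examined how far the generic scheme of [16] can be improved, for binary subproblems, while its nodes remain lists of boxes. At the root, its disjunction on a shortest sequence has the minimum number of successors among generic ones. Over the whole tree, $O(\log R)$ successors per node suffice, and this order is necessary. The overlap can be removed, but on some instances every tree of polynomial size needs an overlap that is almost linear in $R$. On some set partitioning instances, keeping the root oracle is exponentially more expensive than Ryan–Foster branching.

These are worst-case results on constructed instances, and they do not contradict the computational experience reported in [16]. Two questions remain. We do not know whether the disjoint case of Proposition 5 can be strengthened to $2^{\Omega(R)}$ leaves. Nor do we know whether a separation like that of Sect. 7 holds for bin packing with polynomially bounded weights.

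## References

1. Aharoni, R., Linial, N.: Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. J. Comb. Theory Ser. A **43**, 196–204 (1986)
2. Beame, P., Pitassi, T.: Simplified and improved resolution lower bounds. In: Proc. 37th FOCS, pp. 274–282 (1996)
3. Caprara, A., Dell'Amico, M., Díaz-Díaz, J.C., Iori, M., Rizzi, R.: Friendly bin packing instances without integer round-up property. Math. Program. **150**, 5–17 (2015)
4. Desrosiers, J., Lübbecke, M., Desaulniers, G., Gauthier, J.B.: Branch-and-Price. Les Cahiers du GERAD G-2024-36 (2024)
5. Dey, S.S., Dubey, Y., Molinaro, M.: Lower bounds on the size of general branch-and-bound trees. Math. Program. **198**, 539–559 (2023)
6. Dey, S.S., Molinaro, M., Xu, J.: Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383 (2026)
7. Gärtner, B., Welzl, E.: A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput. Geom. **25**, 569–590 (2001)
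8. Gläser, M., Pfetsch, M.E.: Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320 (2023)
9. Jensen, P.M., Korte, B.: Complexity of matroid property algorithms. SIAM J. Comput. **11**, 184–190 (1982)
10. Jeroslow, R.G.: Trivial integer programs unsolvable by branch-and-bound. Math. Program. **6**, 105–109 (1974)
11. Karchmer, M., Newman, I., Saks, M., Wigderson, A.: Non-deterministic communication complexity with few witnesses. J. Comput. Syst. Sci. **49**, 247–257 (1994)
12. Rado, R.: A theorem on independence relations. Q. J. Math. **13**, 83–89 (1942)
13. Ryan, D.M., Foster, B.A.: An integer programming approach to scheduling. In: Wren, A. (ed.) Computer Scheduling of Public Transport, pp. 269–280. North-Holland (1981)
14. Schmickerath, M.: Experiments on Vanderbeck's generic branch-and-price scheme. Master's thesis, RWTH Aachen (2012)
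15. Vanderbeck, F.: On Dantzig–Wolfe decomposition in integer programming and ways to perform branching in a branch-and-price algorithm. Oper. Res. **48**, 111–128 (2000)
16. Vanderbeck, F.: Branching in branch-and-price: a generic scheme. Math. Program. **130**, 249–294 (2011)
17. Villeneuve, D., Desrosiers, J., Lübbecke, M.E., Soumis, F.: On compact formulations for integer programs solved by column generation. Ann. Oper. Res. **139**, 375–388 (2005)
18. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
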